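\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Fm}{F^{(m)}_{N,\sigma}}

\begin{document}

\title{Pooled Power Homotopy for Non-convex Regression:\\ How Many Samples Must Share the Exponent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Progressive Power Homotopy (Xu, 2026) exponentiates the fitness of a single data sample and smooths the result with a Gaussian of scale $\sigma$. Its global guarantee rests on a best-case condition that regression losses typically violate. We ask how many samples must share the exponent for the guarantee to be restored. For regression with $d$ parameters, noise level $\eta$ and suitably bounded residual densities, we determine the largest radius around the optimum that can be kept free of spurious stationary points by smoothing \emph{any} function of $m$ residuals. Up to an additive constant, it is $0$ for $m<d$, $\sigma\sqrt{2\log\log(1/\eta)}$ for $m=d$, and $\sigma\sqrt{2(m-d)\log(1/\eta)}$ for $m>d$. The exponential transform attains it. In the noiseless case, therefore, $d$ samples suffice, and no transform of fewer samples does. We also compute the large-power limit on Xu's two benchmarks. In phase retrieval the threshold is exactly $d+1$, and in high dimension $m$ samples remove a fraction $\min\{m/d,1\}$ of the smoothing bias. For two-layer ReLU networks no finite $m$ suffices: all stationary points escape to infinity as the power grows.
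\end{abstract}

\section{Introduction}
We study the regression problem
\begin{equation}\label{objective}
\max_{\w\in\R^d} G(\w):=\E_{\x\sim\mathcal D}[f_{\w}(\x)],\qquad f_{\w}(\x)=-r_{\w}(\x)^2,
\end{equation}
where $r_{\w}(\x)\in\R$ is the residual of a model with parameters $\w$ on the sample $\x$. Besides its global maximizer $\w^*$, the objective $G$ may have many local ones.

Gaussian homotopy \cite{Hazan,Iwakiri} removes narrow local maxima by smoothing $G$, but it also moves the optimum. GS-PowerOpt \cite{Xu25} smooths $e^{NG}$ instead. When the power $N$ is large, all stationary points in a prescribed ball then lie near $\w^*$. Since $e^{NG}$ is unavailable when $G$ is seen only through samples, Xu's Prog-PowerHP \cite{Xu26} smooths
\[
G_N(\w):=\E_{\x\sim\mathcal D}[e^{Nf_{\w}(\x)}].
\]
Theorem 2 of \cite{Xu26} gives the same localization, provided that $\w^*$ is the only maximizer of the best-case fitness $\Psi(\w):=\operatorname{ess\,sup}_{\x}f_{\w}(\x)$.

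For (\ref{objective}), however, $\Psi(\w)=0$ whenever zero lies in the support of the residual. A poor model usually still fits some inputs. In particular, $\Psi\equiv0$ for the population objectives of both experiments in \cite{Xu26}, whose residuals are continuous in a Gaussian input and vanish at the origin. One sample in the exponent thus carries no guarantee, whereas the whole population does. This raises our question: \emph{how many samples must share one exponent, and could a better transform manage with fewer?}\\

\noindent\textbf{Contribution.} First, we prove localization without the best-case condition when $m\ge d$ samples are pooled in the exponent (Theorem \ref{upper}). Second, we prove a matching bound for every function of $m$ residuals, including signed and non-monotone ones (Theorem \ref{lower}). Together these determine the optimal localization radius up to an additive constant, which is dimension-free in the natural scaling (Corollary \ref{wrap}). Third, we analyze the two benchmarks of \cite{Xu26}, whose residual laws are too singular for the general theory. The threshold becomes $d+1$ for phase retrieval and is infinite for ReLU networks (Theorems \ref{pr-limit}--\ref{relu}).\\

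\noindent\textbf{Related Work.} The closest localization results after \cite{Xu25,Xu26} are those of Jang et al.\ \cite{Jang}, who allow general kernels and ratio-monotone transforms, and Yi et al.\ \cite{Yi}, who bound from below the radius on which a smoothed Gibbs density is log-concave. Both assume exact values of the objective and give sufficient conditions. We treat sampled values and optimize over all transforms. To our knowledge, no converse of this kind was known.

Several ingredients have earlier sources. The function $G_N$ is a tilted risk \cite{Li} and a correntropy \cite{Liu}, and its relation to the residual density at zero is well known. Its $m$-th power is the annealed Gibbs weight of statistical mechanics, where a transition at one example per parameter is classical for linear rules \cite{Seung}. The same weight arises from naive subsampling in MCMC \cite{Bardenet}, and batches of size $d$ recall the minimal samples of RANSAC \cite{Fischler}. Our converse uses the fact that the mean of an $m$-sample statistic is a polynomial of degree $m$ in the distribution \cite{Halmos}. Chebyshev polynomials are a standard tool for exploiting such degree constraints (e.g., \cite{WuYang}).

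\section{Pooled-PowerHP: The Proposed Method}
\subsection{Motivations}
If $r_{\w}(\x)$ is a centered Gaussian, then $G_N=(1+2N|G|)^{-1/2}$. Raising $N$ does not produce an exponentially sharp peak. It produces a multiple of $|G|^{-1/2}$, which in a noiseless problem behaves like $\|\w-\w^*\|^{-1}$. This singularity is integrable for $d\geq2$, so after smoothing it can lose to a wide, suboptimal valley. To strengthen it, we pool $m$ independent samples:
\begin{equation}\label{surrogate}
\Fm(\bmu):=\E\big[e^{N\sum_{j=1}^m f_{\w}(\x_j)}\big]=(G_N^m*\gamma_\sigma)(\bmu).
\end{equation}
Here $\w\sim\mathcal N(\bmu,\sigma^2I_d)$, and $\gamma_\sigma$ is the density of $\mathcal N(\bm0,\sigma^2I_d)$. Prog-PowerHP is the case $m=1$, whatever its mini-batch size, because it averages outside the exponent.

\subsection{Gradients and the Algorithm}
The vector $\sigma^{-2}(\w-\bmu)e^{N\sum_jf_{\w}(\x_j)}$ is an unbiased estimate of $\nabla\Fm(\bmu)$ with second moment at most $d/\sigma^2$. If $f$ is differentiable and uniformly Lipschitz in $\w$, as in \cite{Xu26}, one may instead use the bounded unbiased estimate $\nabla_{\w}e^{N\sum_jf_{\w}(\x_j)}$. Let $\hat\nabla$ denote either one, computed from fresh samples. We keep Xu's schedules and add a projection $\Pi_M$ onto $\{\|\bmu\|\le M\}$, a ball that contains $\bmu_0$:
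\begin{equation}\label{update}
N_t=N_{t-1}+\phi_t\Delta,\qquad \sigma_t=b+\sigma_0\beta^t,\qquad
\bmu_t=\Pi_M\big(\bmu_{t-1}+\alpha_t\hat\nabla F^{(m)}_{N_t,\sigma_t}(\bmu_{t-1})\big).
\end{equation}
All parameters are positive, $\beta<1$, $\sum_t\phi_t=1$, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$.

\section{Convergence Analysis}
Section \ref{sec-upper} finds a ball on which (\ref{surrogate}) has no spurious stationary points. Section \ref{sec-lower} shows that no transform has a substantially larger one. Proofs are in the Appendix.

Fix $\kappa\ge3$, a tolerance $\delta\in(0,1)$, and a number $S\ge\sigma^2(m+d)$. In this section, constants and $O(1)$ terms depend only on $\kappa,\delta,S$. They are therefore dimension-free when $m=O(d)$ and the perturbation has bounded size $\sigma\sqrt d$.

\subsection{Localization near the Global Optimum}\label{sec-upper}
For $\tau\in[0,1]$, let $s_\tau(\w):=\min\{1,\max\{\tau,\|\w-\w^*\|\}\}$.

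\begin{assumption}\label{regular}
The residual is jointly measurable, $\w^*$ is the unique global maximizer of $G$, and the following hold for a noise level $\eta\in[0,1/4)$.
\begin{enumerate}
\item Whenever $s_\eta(\w)>0$, the variable $r_{\w}(\x)$ has a density bounded by $\kappa/s_\eta(\w)$.
\item If $\|\w-\w^*\|\le1/2$ and $0<t\le s_\eta(\w)$, then $\Prob(|r_{\w}(\x)|\le t)\ge t/(\kappa s_\eta(\w))$.
\end{enumerate}
\end{assumption}

The assumption says that the residual has scale $s_\eta(\w)$ near $\w^*$ and is not more concentrated elsewhere. For example, let $r_{\w}=\langle\bm a,\psi(\w)-\psi(\w^*)\rangle+\eta a_0$ with $(\bm a,a_0)$ standard Gaussian. The assumption holds for some $\kappa$ if $\psi$ is locally Lipschitz and $\|\psi(\w)-\psi(\w^*)\|\ge c\,s_0(\w)$ for some $c>0$. The number of local maxima is unrestricted. Part 2 forces $\Psi=0$ near $\w^*$, so none of these problems is covered by \cite{Xu26}.

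\begin{lemma}\label{profile}
Under Assumption \ref{regular}, let $N\ge1$, $\tau:=\max\{\eta,N^{-1/2}\}$ and $\w\ne\w^*$. Then $\sqrt N G_N(\w)\le2\kappa/s_\tau(\w)$. If $\|\w-\w^*\|\le1/2$, then also $\sqrt NG_N(\w)\ge1/(e\kappa s_\tau(\w))$.
\end{lemma}

The strength of the peak is measured by the average of $s_\tau^{-m}$ over the unit ball around $\w^*$:
\begin{equation}\label{Z}
Z_m(\tau)=\frac{d-m\tau^{d-m}}{d-m}\quad(m\ne d),\qquad Z_d(\tau)=1+d\log(1/\tau).
\end{equation}
It is at least $1$, and $Z_m(0)=\infty$ exactly when $m\ge d$.

\begin{theorem}\label{upper}
There is a constant $C_1$ such that, in the setting of Lemma \ref{profile}, every $\bmu$ with $\|\bmu-\w^*\|\le\sigma\sqrt{2\log Z_m(\tau)}-C_1$ satisfies
\[
\big\|\sigma^2\nabla\log\Fm(\bmu)-(\w^*-\bmu)\big\|\le\delta,\qquad
\sigma^4\nabla^2\log\Fm(\bmu)\preceq-(\sigma^2-\delta^2)I_d.
\]
\end{theorem}

In particular, $\partial\Fm/\partial\mu_i$ has the sign of $w_i^*-\mu_i$ whenever $|w_i^*-\mu_i|>\delta$. This is the conclusion of \cite[Theorem 2]{Xu26}.

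\begin{corollary}\label{converge}
Under Assumption \ref{regular}, suppose that $\|\w^*\|\le M-\delta$ and $\delta\le b/2$. Suppose also that the radius in Theorem \ref{upper} is at least $2M$ at $N=N_0+\Delta\ge1$ and $\sigma=b$. Then the iterates (\ref{update}) converge in mean square to a point within $\delta$ of $\w^*$. If $\eta=0$ and $m\ge d$, the radius condition holds for all large $\Delta$.
\end{corollary}

\subsection{A Matching Bound for All Transforms}\label{sec-lower}
A \emph{transform} is any bounded measurable $\Phi:\R^m\to\R$. Its surrogate is
\[
F_\Phi(\bmu):=\E\big[\Phi(r_{\w}(\x_1),\dots,r_{\w}(\x_m))\big],\qquad \w\sim\mathcal N(\bmu,\sigma^2I_d).
\]
We call $\Phi$ \emph{monotone} if $t\mapsto\Phi(t\bm r)$ is non-increasing on $t>0$ for every $\bm r$. This includes all transforms that are non-decreasing functions of the $m$ fitness values.

There is a good reason to expect other transforms to beat the exponential. If $r\sim\mathcal N(0,v^2)$, the mean of $\frac{d^{2k}}{dr^{2k}}e^{-Nr^2}$ is proportional to $(1+2Nv^2)^{-(2k+1)/2}$. On Gaussian residuals, a signed transform of \emph{one} sample thus imitates $2k+1$ pooled samples. A related device underlies the Fourier moments of \cite{ChenLiSong}. The next lemma shows that a transform can gain in this way only by also reacting strongly to some residual law that is not concentrated at all.

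\begin{lemma}\label{extrapolate}
For a density $p$ on $[-1,1]$, let $P(p):=\int\Phi\,p^{\otimes m}$. Let $\mathcal Q$ be the set of such densities bounded by $1$, and let $\omega:=\sup_{\mathcal Q}P-\inf_{\mathcal Q}P$. If $p\le D$ with $D\ge1$, then $|P(p)-P(q)|\le\omega(4D)^m$ for all $q\in\mathcal Q$.
\end{lemma}

Planting such a law in a distant region gives the converse.

\begin{theorem}\label{lower}
Let $\eta\in[0,1/4)$ with $Z_m(\eta)<\infty$, and let $C_2:=\sqrt{5S+1}+16\sqrt S+3$.
\begin{enumerate}
\item For every transform $\Phi$, there is a model satisfying Assumption \ref{regular} for which $F_\Phi$ has a local maximizer $\bmu$ with
\[
1<\|\bmu-\w^*\|\le\sigma\sqrt{2\log Z_m(\eta)}+C_2.
\]
Its fitness is smooth in $\w$, with each derivative bounded uniformly in $(\w,\x)$.
\item There is a single model satisfying Assumption \ref{regular}, with centered Gaussian residuals, in which $F_\Phi$ has such a local maximizer for every monotone $\Phi$.
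\item Suppose $m<d$ and $\sigma\ge23/\sqrt d$. Then in both parts, either $F_\Phi$ is constant or all its global maximizers are at distance more than $1$ from $\w^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 uses only the values of $\Phi$ on $[-1,1]^m$. It therefore also covers locally bounded transforms, such as $\Phi(r)=-r^2$, which gives plain Gaussian homotopy. Part 2 covers (\ref{surrogate}) for all $N$ at once.
\end{remark}

To combine the two theorems, define the optimal localization radius
\[
R^*_m(\eta):=\sup_\Phi\ \inf_{\text{models}}\ \inf\big\{\|\bmu-\w^*\|:\ \nabla F_\Phi(\bmu)=\bm0,\ \|\bmu-\w^*\|>\delta\big\},
\]
where the models range over those satisfying Assumption \ref{regular}. The transform may depend on $d,\sigma,\kappa,\delta$ and $\eta$.

\begin{corollary}\label{wrap}
For $\eta\in(0,1/4)$,
\[
R_m^*(\eta)=O(1)+\begin{cases}
0,&m<d,\\
\sigma\sqrt{2\log\log(1/\eta)},&m=d,\\
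\sigma\sqrt{2(m-d)\log(1/\eta)},&m>d.
\end{cases}
\]
The surrogate (\ref{surrogate}) with any $N\ge\eta^{-2}$ attains this value up to $O(1)$. Moreover, $R_m^*(0)=\infty$ if and only if $m\ge d$.
\end{corollary}
\begin{proof}
Theorems \ref{upper} and \ref{lower} give $-C_1\le R^*_m(\eta)-\sigma\sqrt{2\log Z_m(\eta)}\le C_2$. By (\ref{Z}), $Z_m(\eta)$ is within a factor $m+d$ of $1$, $\log(1/\eta)$ and $\eta^{d-m}$ in the three cases, and $\sigma^2\log(m+d)\le S$. For $\eta=0$, let $N\to\infty$ in Theorem \ref{upper} if $m\ge d$, and use Theorem \ref{lower} if $m<d$.
\end{proof}

\section{The Two Benchmarks}
We now turn to the population objectives behind the experiments of \cite{Xu26}. Neither satisfies Assumption \ref{regular}. In the first the residual density is unbounded at zero, and in the second the residual has an atom there.

\subsection{Phase Retrieval}
Let $d\ge2$, $\|\w^*\|=1$, $\x\sim\mathcal N(\bm0,I_d)$, and
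\[
r_{\w}(\x)=\langle\x,\w\rangle^2-\langle\x,\w^*\rangle^2.
\]
The global maximizers are $\pm\w^*$. Write $\w=t\w^*+\w_\perp$ with $\w_\perp\perp\w^*$.

\begin{theorem}\label{pr-limit}
Fix $d,m,\sigma$. There are numbers $c_N>0$ such that $c_N\Fm\to\Lambda_m*\gamma_\sigma$ as $N\to\infty$, locally uniformly with all derivatives, where
\[
\Lambda_m=\begin{cases}
\|\w_\perp\|^{-m}\,d\w\ \text{ on }\R^d,&m\le d-2,\\
dt\ \text{ on the line }\{t\w^*\},&m=d-1,\\
|1-t^2|^{-1/2}\,dt\ \text{ on the line }\{t\w^*\},&m=d,\\
\text{unit masses at }\w^*\text{ and }-\w^*,&m\ge d+1.
\end{cases}
\]
\end{theorem}

For $m<d$, which includes Prog-PowerHP, the limit is constant in the direction of the signal. Concentration on $\pm\w^*$ begins at $m=d+1$. This is also the number of generic measurements that determine a given signal up to sign, since $d$ of them leave $2^d$ solutions. It agrees with the information-theoretic ratio of one measurement per dimension \cite{Maillard}.

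The next result locates the maximizers at finite power. Define
\[
\mathcal E(a):=-a\frac{d}{da}\log\int_0^\infty e^{-z^2/4}(1+4a^2z^2)^{-1/2}dz .
\]

\begin{theorem}\label{pr-bias}
Fix $N>0$ and $\varsigma\in(0,1)$, and let $\sigma=\varsigma/\sqrt d$. Let $d\to\infty$, either with $m$ fixed (and set $\theta=0$) or with $m/d\to\theta\in(0,\infty)$. The equation
\begin{equation}\label{fixed}
y^2=\varsigma^2\big(1-\theta\,\mathcal E(\sqrt Ny)\big)
\end{equation}
has a unique root $y_N\in(0,\varsigma]$, and all global maximizers of $\Fm$ lie within $o(1)$ of $\pm\sqrt{1-y_N^2}\,\w^*$. Furthermore,
\[
\lim_{N\to\infty}y_N^2=\varsigma^2\max\{1-\theta,0\}.
\]
\end{theorem}

For Prog-PowerHP, the limiting maximizers are $\pm\sqrt{1-\varsigma^2}\,\w^*$ at \emph{every} power. Raising $N$ reduces the bias $y_N^2$ in the proportional regime, and removes it entirely once $\theta\ge1$.

\subsection{Two-layer Neural Network Training}
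As in \cite{Safran,Xu26}, let $\bm v_1,\dots,\bm v_k$ be orthonormal in $\R^k$ and $\x\sim\mathcal N(\bm0,I_k)$. For $\bm W=[\w_1,\dots,\w_n]$, let
\[
r_{\bm W}(\x)=\sum_{j=1}^n[\w_j'\x]_+-\sum_{i=1}^k[\bm v_i'\x]_+ .
\]
Let $\bm U$ be the $k\times n$ matrix all of whose columns equal $\sum_i\bm v_i$.

\begin{theorem}\label{relu}
For all $n,k,m\geq 1$ and $\sigma,M>0$, there is $N_*$ such that $\langle\nabla\Fm(\bmu),\bm U\rangle>0$ whenever $N>N_*$ and $\|\bmu\|\le M$. In particular, $\Fm$ then has no stationary point in that ball.
\end{theorem}

\subsection{Explanation of Results}
A large power rewards whatever makes near-zero residuals likely. Under Assumption \ref{regular}, only closeness to $\w^*$ does so by more than a constant factor. In phase retrieval, closeness to the signal line also does, and one more sample is needed to overcome it. In the ReLU model, the reward comes from inputs on which both networks output zero. These facts do not conflict with the experiments of \cite{Xu26}, which use finite schedules and, for phase retrieval, a finite data set. They do show that large-power localization of the population surrogate cannot account for the gains observed there.

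\section{Conclusion}
In regression, the reach of power homotopy is set by the number of samples in the exponent. Under Assumption \ref{regular} the threshold is the number of parameters, and the exponential is optimal among all transforms of the residuals. Our results concern the landscape. They give no polynomial running time, and the pooled gradient estimate can have a very large relative variance. Whether transforms that also use the inputs or the gradients $\nabla_{\w}r$ can lower the threshold remains open.

\begin{thebibliography}{99}\small
\bibitem{Bardenet} R.~Bardenet, A.~Doucet, and C.~Holmes. On Markov chain Monte Carlo methods for tall data. \emph{JMLR}, 18, 2017.
\bibitem{ChenLiSong} S.~Chen, J.~Li, and Z.~Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. In \emph{STOC}, 2020.
\bibitem{Davis} D.~Davis, D.~Drusvyatskiy, and C.~Paquette. The nonsmooth landscape of phase retrieval. \emph{IMA J. Numer. Anal.}, 40, 2020.
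\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{Fischler} M.~Fischler and R.~Bolles. Random sample consensus. \emph{Commun. ACM}, 24, 1981.
\bibitem{Halmos} P.~Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17, 1946.
\bibitem{Hazan} E.~Hazan, K.~Levy, and S.~Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In \emph{ICML}, 2016.
\bibitem{Iwakiri} H.~Iwakiri, Y.~Wang, S.~Ito, and A.~Takeda. Single loop Gaussian homotopy method for non-convex optimization. In \emph{NeurIPS}, 2022.
\bibitem{Jang} K.~Jang, T.~Cho, J.~Zhang, P.~Xu, and K.~Lee. Probabilistic smoothing with ratio-monotone transforms for global optimization. arXiv:2605.27316, 2026.
\bibitem{Li} T.~Li, A.~Beirami, M.~Sanjabi, and V.~Smith. On tilted losses in machine learning: theory and applications. \emph{JMLR}, 24, 2023.
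\bibitem{Liu} W.~Liu, P.~Pokharel, and J.~Pr\'incipe. Correntropy: properties and applications in non-Gaussian signal processing. \emph{IEEE Trans. Signal Process.}, 55, 2007.
\bibitem{Maillard} A.~Maillard, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Phase retrieval in high dimensions: statistical and computational phase transitions. In \emph{NeurIPS}, 2020.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem{Rivlin} T.~Rivlin. \emph{Chebyshev Polynomials}. Wiley, 2nd edition, 1990.
\bibitem{Safran} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. In \emph{ICML}, 2018.
\bibitem{Seung} H.~Seung, H.~Sompolinsky, and N.~Tishby. Statistical mechanics of learning from examples. \emph{Phys. Rev. A}, 45, 1992.
\bibitem{WuYang} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.
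\bibitem{Xu25} C.~Xu. Global optimization with a power-transformed objective and Gaussian smoothing. In \emph{ICML}, 2025.
\bibitem{Xu26} C.~Xu. Progressive power homotopy for non-convex optimization. arXiv:2601.15915, 2026.
\bibitem{Yi} Z.~Yi, C.~Pan, G.~Shi, and G.~Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.
\end{thebibliography}

\section{Appendix}
\subsection{Proofs for the Convergence Analysis}
Translate so that $\w^*=\bm0$, and write $B(\bm c,R)$ for closed balls. Let $V_d$ be the volume of $B(\bm0,1)$ and $A:=V_d(2\pi\sigma^2)^{-d/2}$. The standard bounds $(4/d)^{d/2}\le V_d\le(2\pi e/d)^{d/2}$ give
\begin{equation}\label{A}
(2d\sigma^2)^{-d/2}\le A\le\big(e/(d\sigma^2)\big)^{d/2},\qquad\text{hence}\qquad -2S^2\le2\sigma^2\log A\le1 .
\end{equation}

\subsubsection{Proof of Lemma \ref{profile}}
\begin{proof}
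Let $s=s_\eta(\w)$, so that $s_\tau(\w)=\max\{s,N^{-1/2}\}$. The density bound gives $G_N\le\min\{1,\kappa s^{-1}\sqrt{\pi/N}\}$, which implies the upper bound. For the lower bound, take $t=\min\{s,N^{-1/2}\}$. Then $G_N\ge e^{-1}\Prob(|r_{\w}|\le t)\ge t/(e\kappa s)$, and $t/s=1/(\sqrt Ns_\tau(\w))$.
\end{proof}

\subsubsection{Proof of Theorem \ref{upper}}
\begin{proof}
Let $H=(\sqrt NG_N)^m$, $Z=Z_m(\tau)$ and $u=\|\bmu\|$. Let $\pi$ be the probability density proportional to $H(\w)\gamma_\sigma(\w-\bmu)$. Differentiating the Gaussian kernel gives the usual identities
\[
\sigma^2\nabla\log\Fm(\bmu)=\E_\pi[\w]-\bmu,\qquad \sigma^4\nabla^2\log\Fm(\bmu)=\operatorname{Cov}_\pi(\w)-\sigma^2I_d .
\]
It suffices to prove $\E_\pi\|\w\|^2\le\delta^2$.

Since $s_\tau^{-m}$ is radially non-increasing, its integral over $B(\bm0,1/2)$ is at least $2^{-d}V_dZ$. By Lemma \ref{profile},
\[
\int H(\w)\gamma_\sigma(\w-\bmu)\,d\w\ge(e\kappa)^{-m}2^{-d}AZ\,e^{-(u+1)^2/(2\sigma^2)} .
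\]
Outside $B(\bm0,\delta/2)$ we have $H\le(4\kappa/\delta)^m$. Also, $\int\|\w\|^2\gamma_\sigma(\w-\bmu)d\w\le u^2+S$. Hence
\[
\E_\pi\|\w\|^2\le\frac{\delta^2}4+Q,\qquad Q:=\frac{2^d(4e\kappa^2/\delta)^m(u^2+S)}{AZ}\,e^{(u+1)^2/(2\sigma^2)} .
\]
Using (\ref{A}), $\sigma^2(m+d)\le S$ and $\log(u^2+S)\le2(u+\sqrt S)$, we find $C'=C'(\kappa,\delta,S)$ with
\[
2\sigma^2\log(2Q/\delta^2)\le(u+1)^2+4Su+C'-2\sigma^2\log Z .
\]
Choose $C_1>0$ such that $(u+1)^2+4Su+C'\le(u+C_1)^2$ for all $u\ge0$. Then $u+C_1\le\sigma\sqrt{2\log Z}$ implies $Q\le\delta^2/2$.
\end{proof}

\subsubsection{Proof of Corollary \ref{converge}}
\begin{proof}
Let $F=F^{(m)}_{N_0+\Delta,b}$ and let $\mathcal B$ be the projection ball, so that $B(\w^*,\delta)\subset\mathcal B\subset B(\w^*,2M)$. By Theorem \ref{upper}, the map $\bmu\mapsto\bmu+b^2\nabla\log F(\bmu)$ sends $B(\w^*,\delta)$ into itself. It has a fixed point $\bmu^*$ there, which is stationary for $F$. On $\mathcal B$, the function $\log F$ is strongly concave and $F$ is bounded away from zero. Thus, for some $c>0$,
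\[
\langle\nabla F(\bmu),\bmu^*-\bmu\rangle\ge c\|\bmu-\bmu^*\|^2,\qquad\bmu\in\mathcal B .
\]
The gradient of (\ref{surrogate}) is jointly continuous in $(N,\sigma,\bmu)$, so $\epsilon_t:=\sup_{\mathcal B}\|\nabla F^{(m)}_{N_t,\sigma_t}-\nabla F\|\to0$. Projection is non-expansive, and the estimates have bounded second moments. Therefore $a_t:=\E\|\bmu_t-\bmu^*\|^2$ obeys
\[
a_t\le(1-2c\alpha_t)a_{t-1}+\alpha_t(4M\epsilon_t+C\alpha_t).
\]
For any $\epsilon>0$ and all large $t$, this gives $[a_t-\epsilon]_+\le(1-2c\alpha_t)[a_{t-1}-\epsilon]_+$. Since $\sum\alpha_t=\infty$, we get $a_t\to0$. The last claim follows from (\ref{Z}).
\end{proof}

\subsubsection{Proof of Lemma \ref{extrapolate}}
\begin{proof}
On $[-1,1]$, let $q_t:=\frac12+t\,\frac{p-1/2}{2D-1}$. Since $|p-\frac12|\le D-\frac12$, we have $q_t\in\mathcal Q$ for $|t|\le1$. Also $q_{2D-1}=p$. Let $\bar P$ be the midpoint of $\inf_{\mathcal Q}P$ and $\sup_{\mathcal Q}P$. Then $t\mapsto\int\Phi\,q_t^{\otimes m}-\bar P$ is a polynomial of degree at most $m$, bounded by $\omega/2$ in absolute value on $[-1,1]$.

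A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded at any $z\ge1$ by the Chebyshev value $T_m(z)\le(2z)^m$ \cite{Rivlin}. Hence $|P(p)-\bar P|\le\frac\omega2(4D)^m$. Adding $|P(q)-\bar P|\le\omega/2$ proves the claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}}
\begin{proof}
Write $s=s_\eta$ and $Z=Z_m(\eta)$. Set
\[
L:=4\sqrt S,\qquad R_0:=\sigma\sqrt{2\log Z}+\sqrt{5S+1},
\]
and fix $\bm c$ with $\|\bm c\|=R_0+2L+2$. Choose smooth $\chi_0,\chi_2:\R^d\to[0,1]$ that equal $1$ on $B(\bm0,1/2)$ and $B(\bm c,L)$, and vanish outside $B(\bm0,1)$ and $B(\bm c,L+1)$, respectively. Their supports are disjoint. Put $\chi_1:=1-\chi_0-\chi_2$ and $\ell(\w):=\sqrt{\eta^2+\|\w\|^2}$. On $B(\bm0,1)$ we have $s\le\ell\le\sqrt2s$.

\medskip\noindent\textbf{A criterion for a spurious maximum.} Suppose a bounded measurable $h$ satisfies
\begin{equation}\label{criterion}
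|h|\le(8/s)^m,\qquad h\ge\tfrac12\text{ on }B(\bm c,L),\qquad h=0\text{ outside }B(\bm0,1)\cup B(\bm c,L+1).
\end{equation}
Let $h_0$ and $h_2$ be its restrictions to $B(\bm0,1)$ and $B(\bm c,L+1)$. For $\bm\xi\sim\mathcal N(\bm0,I_d)$, the identity $\E e^{\|\bm\xi\|^2/4}=2^{d/2}$ gives
\[
\Prob(\sigma\|\bm\xi\|\ge L)\le2^{d/2}e^{-4(m+d)}\le\epsilon:=8^{-m}/16 .
\]
Consequently,
\[
(h_2*\gamma_\sigma)(\bm c)\ge\tfrac12(1-\epsilon)-8^m\epsilon\ge\tfrac38,\qquad
|(h_2*\gamma_\sigma)(\bmu)|\le\tfrac1{16}\quad\text{if }\|\bmu-\bm c\|\ge2L+1 .
\]
The ball $B(\bm c,2L+1)$ is at distance $R_0$ from $B(\bm0,1)$. On it, (\ref{A}) and $2\sigma^2(m+1)\log8\le5S$ give
\[
|h_0*\gamma_\sigma|\le8^mAZe^{-R_0^2/(2\sigma^2)}\le\tfrac18 .
\]
Thus $h*\gamma_\sigma$ is at least $1/4$ at $\bm c$ and at most $3/16$ on the boundary of $B(\bm c,2L+1)$. It has a local maximizer $\bmu$ inside, and $1<\|\bmu\|\le R_0+4L+3$, as required.

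\medskip\noindent\textbf{Part 1.} In the notation of Lemma \ref{extrapolate}, choose $q_1,q_2\in\mathcal Q$ with $P(q_2)-P(q_1)\ge\omega/2$. Let $\x=(x_0,x_1,x_2)$ have independent coordinates, with $x_0$ uniform on $[-1,1]$, $x_1\sim q_1$ and $x_2\sim q_2$. Define
\[
r_{\w}(\x):=\tfrac12\chi_0(\w)\ell(\w)x_0+\chi_1(\w)x_1+\chi_2(\w)x_2\in[-1,1].
\]
The fitness is a polynomial in $\w$ near $\bm0$, is smooth elsewhere, and does not depend on $\w$ outside a compact set. This gives the stated regularity.

At each $\w$, at most two of the $\chi_i$ are nonzero, so one is at least $1/2$. The corresponding summand has density at most $2/s$. By independence, the density $p_{\w}$ of $r_{\w}$ obeys the same bound. For $\|\w\|\le1/2$, the residual is uniform on $[-\ell/2,\ell/2]$. This gives part 2 of Assumption \ref{regular}, and $\E r_{\w}^2=(\eta^2+\|\w\|^2)/12$. For $\|\w\|\ge1/2$, the bound $p_{\w}\le4$ gives $\E r_{\w}^2\ge1/192>\eta^2/12$. So $\bm0$ is the unique maximizer of $G$, and Assumption \ref{regular} holds.

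Now $F_\Phi$ is the convolution of $\w\mapsto P(p_{\w})$ with $\gamma_\sigma$, where the single point $\w=\bm0$ may be ignored. If $\omega=0$, Lemma \ref{extrapolate} shows that $F_\Phi$ is constant, and every point is a local maximizer. Otherwise, the lemma with $D=2/s$ shows that $h(\w):=(P(p_{\w})-P(q_1))/\omega$ satisfies (\ref{criterion}). Since $F_\Phi=P(q_1)+\omega\,h*\gamma_\sigma$, the criterion applies.

\medskip\noindent\textbf{Part 2.} Let $r_{\w}(x)=v(\w)x$, with $x\sim\mathcal N(0,1)$ and $v:=\chi_0\ell+2\chi_1+\chi_2$. Then $s\le v\le2$, which gives the density bound, and $v$ is minimized only at $\bm0$. For $\|\w\|\le1/2$ and $t\le s$, we have $\Prob(|r_{\w}|\le t)\ge te^{-1/2}/(\sqrt\pi s)\ge t/(3s)$. So Assumption \ref{regular} holds.

Let $\Phi$ be monotone, and put $K(v):=\E\Phi(v\bm\zeta)$ with $\bm\zeta\sim\mathcal N(\bm0,I_m)$. The average of $\Phi$ over the sphere of radius $t$ is bounded and non-increasing. For almost every $t$, it equals a constant plus $\nu((t,\infty))$, where $\nu$ is a finite measure on $(0,\infty)$. Hence $K(v)=\text{const}+\int\Prob(\|\bm\zeta\|<t/v)\,\nu(dt)$, and for some $c_m>0$,
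\[
J(v):=-v^{m+1}K'(v)=c_m\int t^me^{-t^2/(2v^2)}\nu(dt).
\]
This function is non-decreasing. If $\nu=0$, then $F_\Phi$ is constant. Otherwise $\omega':=K(1)-K(2)\ge J(1)/(2m)>0$, and for $v\le1$,
\[
K(v)-K(1)\le J(1)(v^{-m}-1)/m\le2\omega'(v^{-m}-1).
\]
Therefore $h(\w):=(K(v(\w))-K(2))/\omega'$ lies in $[0,2s^{-m}]$ and satisfies (\ref{criterion}).

\medskip\noindent\textbf{Part 3.} Here $Z\le d\le3^{d/2}$ and $m+1\le d$. By (\ref{A}), $8^{m+1}AZ\le(192e/529)^{d/2}<1$. So $|h_0*\gamma_\sigma|\le1/8$ everywhere, and $h*\gamma_\sigma\le3/16$ at all points outside $B(\bm c,2L+1)$. Every global maximizer lies in that ball.
\end{proof}

\subsection{Proofs for the Benchmarks}
For phase retrieval we use the eigenvalues of $\w\w'-\w^*{\w^*}'$, as in \cite{Davis}. Apart from $d-2$ zeros, they are $\lambda\ge0$ and $-\nu\in[-1,0]$. With $\rho=\|\w_\perp\|$, the trace and determinant on a plane containing $\w$ and $\w^*$ give
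\begin{equation}\label{coords}
\lambda-\nu=\|\w\|^2-1,\qquad\lambda\nu=\rho^2,\qquad(1+\lambda)(1-\nu)=t^2 .
\end{equation}
Put $T=\sqrt N$. Then $G_N(\w)=g(T\lambda,T\nu)$, where $g(a,b):=\E e^{-(a\zeta_1^2-b\zeta_2^2)^2}$ and $\zeta_1,\zeta_2$ are independent standard Gaussians. The function $g$ is symmetric. Let $\tilde g(a,b):=\sqrt a\,g(a,b)$.

\begin{lemma}\label{g}
The following hold uniformly over $a\ge b\ge0$ with $a>0$.
\begin{enumerate}
\item $\tilde g(a,b)\le C\log(2+b)/\sqrt{1+b}$, and $\tilde g(a,b)$ is increasing in $a$.
\item If $b\ge1$, then $\tilde g(a,b)=(\log b+O(1))/(2\sqrt{\pi b})$.
\item $g(a,b)\le g(\sqrt{ab},\sqrt{ab})$, with equality only if $a=b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Writing $e^{-r^2}$ as a Fourier integral gives
\begin{equation}\label{fourier}
g(a,b)=\frac1{\sqrt\pi}\int_0^\infty e^{-z^2/4}\operatorname{Re}\hat p(z)\,dz,\qquad\hat p(z)=(1-2iaz)^{-1/2}(1+2ibz)^{-1/2}.
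\end{equation}
The bound $|\hat p(z)|\le(2az)^{-1/2}$ gives $\tilde g\le C$. For $b\ge1$, it also shows that $z\le1/b$ contributes $O((ab)^{-1/2})$. For $z\ge1/b$, we have $\hat p(z)=(1+O(1/(bz)))/(2z\sqrt{ab})$. Integration proves part 2, and with it the bound in part 1. Monotonicity follows from
\[
\tilde g(a,b)=(2\pi)^{-1/2}\,\E\int e^{-(z^2-b\zeta_2^2)^2}e^{-z^2/(2a)}dz .
\]
Finally, $|\hat p(z)|^{-4}=(1+4a^2z^2)(1+4b^2z^2)\ge(1+4abz^2)^2$, strictly for $z>0$ unless $a=b$. When $a=b$, we have $\hat p(z)=(1+4abz^2)^{-1/2}$. This proves part 3.
\end{proof}

\subsubsection{Proof of Theorem \ref{pr-limit}}
\begin{proof}
The functions $e^{\|\bmu\|^2/(2\sigma^2)}c_N\Fm(\bmu)$ are Laplace transforms of positive measures. If they converge at every real $\bmu$, they are locally bounded on $\mathbb C^d$, and Montel's theorem gives locally uniform convergence of all derivatives. So fix $\bmu$, and let $\varphi=\gamma_\sigma(\cdot-\bmu)$ and $T\ge2$. Constants in upper bounds may depend on $d,m,\sigma,\bmu$. The normalizations will not depend on $\bmu$.

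\medskip\noindent\textbf{The case $m\le d-2$.} Let $u=\max\{\lambda,\nu\}$ and $v=\min\{\lambda,\nu\}\le1$. For $\rho>0$, Lemma \ref{g} gives
\begin{equation}\label{offaxis}
\frac{T}{\log T}G_N(\w)\le\frac C\rho,\qquad\frac T{\log T}G_N(\w)\to\frac1{2\sqrt\pi\rho}.
\end{equation}
Since $\rho^{-m}\varphi$ is integrable for $m\le d-2$, dominated convergence applies.

\medskip\noindent\textbf{A formula for the other cases.} Let $\bar\varphi(\lambda,\nu)$ be the average of $\varphi$ over the sign of $t$ and the direction of $\w_\perp$. Put
\[
h(\lambda,\nu):=\frac{\bar\varphi(\lambda,\nu)}{\sqrt{(1+\lambda)(1-\nu)}}\ \text{ for }\nu<1,\qquad h:=0\ \text{ for }\nu\ge1,\qquad k(u,v):=h(u,v)+h(v,u).
\]
By (\ref{coords}), $|\partial(t^2,\rho^2)/\partial(\lambda,\nu)|=\lambda+\nu$. So the image of $\varphi\,d\w$ is $c_d(\lambda\nu)^{(d-3)/2}(\lambda+\nu)h\,d\lambda\,d\nu$ for some $c_d>0$. We bound the region $v>1/2$ by (\ref{offaxis}) and substitute $v=b/T$ in the rest:
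\begin{align}
\Fm(\bmu)&=c_dT^{-(m+d-1)/2}\int_0^\infty u^{(d-1-m)/2}J_T(u)\,du+O\big((T^{-1}\log T)^m\big),\label{master}\\
J_T(u)&:=\int_0^{T\min\{u,1/2\}}\tilde g(Tu,b)^m\,b^{(d-3)/2}\Big(1+\frac b{Tu}\Big)k(u,b/T)\,db .\nonumber
\end{align}
For $v\le\min\{u,1/2\}$, Gaussian decay and $\|\w\|^2\ge\lambda$ give
\[
k(u,v)\le\bar k(u):=C\big(e^{-cu}+(1-u)^{-1/2}\bm1_{u<1}\big).
\]
For $u\ne1$, $k(u,\cdot)$ is continuous at $0$. For $j\in\{0,1\}$, the substitutions $t^2=1\pm u$ give
\begin{equation}\label{axis}
\int_0^\infty u^{-j/2}k(u,0)\,du=\int_\R|1-t^2|^{-j/2}\varphi(t\w^*)\,dt .
\end{equation}

\noindent\textbf{The case $m=d-1$.} For $b\ge1$, Lemma \ref{g} gives $\tilde g^mb^{(d-3)/2}=(2\sqrt\pi)^{-m}(\log b+O(1))^m/b$. The range $b\le1$ contributes $O(\bar k(u))$. Hence $J_T(u)\le C\bar k(u)\log^{m+1}T$. For fixed $u\ne1$ and $\epsilon>0$, the range $b>\epsilon T$ contributes only $O(\log^mT)$. By continuity of $k(u,\cdot)$,
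\[
\frac{J_T(u)}{\log^{m+1}T}\to\frac{k(u,0)}{(m+1)(2\sqrt\pi)^m}.
\]
The main term of (\ref{master}) has order $T^{-m}\log^{m+1}T$ and dominates the error. Dominated convergence and (\ref{axis}) with $j=0$ finish this case.

\medskip\noindent\textbf{The cases $m\ge d$.} Now $\log^m(2+b)(1+b)^{-m/2}b^{(d-3)/2}$ is integrable on $(0,\infty)$. By Lemma \ref{g}, $J_T(u)\le C\bar k(u)$, and $J_T(u)\to c'k(u,0)$ for $u\neq1$, where $c'=c'(m,d)>0$. The error in (\ref{master}) is $o(T^{-(m+d-1)/2})$. For $m=d$, dominated convergence and (\ref{axis}) with $j=1$ give the claim.

For $m\ge d+1$, the weight $u^{(d-1-m)/2}$ is not integrable at $0$, while $k(0,0)>0$. By Fatou's lemma, $T^{(m+d-1)/2}\Fm(\bmu)\to\infty$. For every $\epsilon>0$, the contribution of $u\ge\epsilon$ to this quantity stays bounded. So both $\Fm(\bmu)$ and $\Fm(\bm0)$ are asymptotically carried by $\{u<\epsilon\}$. Continuity of $\bar\varphi$ at $(0,0)$ yields
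\[
\frac{\Fm(\bmu)}{\Fm(\bm0)}\to\frac{\gamma_\sigma(\bmu-\w^*)+\gamma_\sigma(\bmu+\w^*)}{2\gamma_\sigma(\w^*)}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{pr-bias}}
\begin{proof}
\textbf{The scalar equation.} By (\ref{fourier}), $\mathcal E(e^x)=-\psi'(x)$, where $\psi(x):=\log g(e^x,e^x)$. After the substitution $z=e^y$, the integrand in (\ref{fourier}) is $\exp(y-e^{2y}/4-\frac12\log(1+4e^{2(x+y)}))$, which is jointly log-concave. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\psi$ is concave. It is strictly decreasing and tends to $0$ at $-\infty$. By Lemma \ref{g}, $\psi(x)/x\to-1$ at $+\infty$. Thus $\mathcal E$ is non-decreasing, with limits $0$ and $1$, and (\ref{fixed}) has a unique positive root $y_N\le\varsigma$.

Any positive limit point $y$ of $y_N$ as $N\to\infty$ satisfies $y^2=\varsigma^2(1-\theta)$. Also $y_N^2\ge\varsigma^2(1-\theta)$ for all $N$. These two facts give the stated limit.

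\medskip\noindent\textbf{Reduction to three variables.} By (\ref{coords}), $G_N(\w)=\Gamma(t,\rho)$ for a continuous function $\Gamma$ with values in $(0,1]$ that does not depend on $d$. By Lemma \ref{g}, it vanishes at infinity, and
\begin{equation}\label{envelope}
\Gamma(t,\rho)\le\bar\Gamma(\rho):=g(T\rho,T\rho),\quad\text{with equality if and only if }t^2+\rho^2=1 .
\end{equation}
The function $\bar\Gamma$ is strictly decreasing. If $\bmu$ has coordinates $(t,\rho)$, then
\[
\Fm(\bmu)=\E\Big[\Gamma\Big(t+X_1,\sqrt{(\rho+X_2)^2+Y^2}\Big)^m\Big],
\]
where $X_1,X_2\sim\mathcal N(0,\sigma^2)$ and $Y\geq0$ are independent, and $Y^2/\sigma^2$ is chi-squared with $d-2$ degrees of freedom. This function is positive and vanishes at infinity, so it has global maximizers.

\medskip\noindent\textbf{Fixed $m$.} We have $(X_1,X_2,Y)\to(0,0,\varsigma)$ in probability, and $\Gamma$ is uniformly continuous. So $\Fm\to\Gamma(t,\sqrt{\rho^2+\varsigma^2})^m$ uniformly in $(t,\rho)$. By (\ref{envelope}), the limit is maximized exactly at $\rho=0$, $t^2=1-\varsigma^2$. Since it vanishes at infinity, the maximizers converge to these points.

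\medskip\noindent\textbf{Proportional $m$.} By Cram\'er's theorem, $(X_1,X_2,Y)$ is exponentially tight and obeys a large deviation principle at speed $d$ with good rate function
\[
\mathcal I(x_1,x_2,y)=\frac{x_1^2+x_2^2}{2\varsigma^2}+I(y),\qquad I(y):=\frac{y^2-\varsigma^2}{2\varsigma^2}-\log\frac y\varsigma .
\]
Varadhan's lemma \cite[Theorem 4.3.1]{DZ} gives $d^{-1}\log\E e^{d\phi(X_1,X_2,Y)}\to\max(\phi-\mathcal I)$ for continuous $\phi\le0$. By exponential tightness, $\phi$ may be replaced on the left by functions $\phi_d\le0$ that converge to it locally uniformly. Hence, if the coordinates of $\bmu_d$ tend to $(t,\rho)$,
\[
\frac1d\log\Fm(\bmu_d)\to\max_{x_1,x_2,y}\Big\{\theta\log\Gamma\Big(t+x_1,\sqrt{(\rho+x_2)^2+y^2}\Big)-\mathcal I(x_1,x_2,y)\Big\}.
\]
If they tend to infinity, the same tightness shows that the limit is $-\infty$.

By (\ref{envelope}), the displayed limit is at most $\max_y\{\theta\log\bar\Gamma(y)-I(y)\}$. The derivative of the last expression in $\log y$ is $1-y^2/\varsigma^2-\theta\mathcal E(Ty)$, so its only maximizer is $y_N$. Equality requires $x_1=x_2=0$ and $y=y_N$, and it holds exactly when $\rho=0$ and $t^2=1-y_N^2$. Therefore any sequence of global maximizers is bounded and has only these limit points.
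\end{proof}

\subsubsection{Proof of Theorem \ref{relu}}
\begin{proof}
As $N\to\infty$, $G_N(\bm W)$ decreases to $\Prob(r_{\bm W}(\x)=0)$. Consider the cone on which the active student and teacher neurons form the sets $\mathcal J$ and $\mathcal K$. There the residual is $(\sum_{j\in\mathcal J}\w_j-\sum_{i\in\mathcal K}\bm v_i)'\x$. For almost every $\bm W$, all these linear forms are nonzero except the one with $\mathcal J=\mathcal K=\emptyset$. So, almost everywhere,
\[
G_N(\bm W)\to p(\bm W):=\Prob\big(\bm v_i'\x<0\text{ for all }i,\ \ \w_j'\x<0\text{ for all }j\big).
\]
On the event that all $\bm v_i'\x<0$, we have $(\sum_i\bm v_i)'\x<0$. Hence, for every $\bm W$, the function $t\mapsto p(\bm W+t\bm U)$ is non-decreasing, with limits $0$ and $2^{-k}$.

Let $F_\infty:=p^m*\gamma_\sigma$, and let $\bm\xi$ be a standard Gaussian matrix. Then
\[
\langle\nabla F_\infty(\bmu),\bm U\rangle=\sigma^{-1}\E\big[\langle\bm\xi,\bm U\rangle\,p(\bmu+\sigma\bm\xi)^m\big]>0 .
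\]
Indeed, given the component of $\bm\xi$ orthogonal to $\bm U$, the expectation is the covariance of a Gaussian variable with a non-decreasing, non-constant function of it. By continuity, the left side has a positive minimum on $\|\bmu\|\le M$. Finally, $\sup_{\|\bmu\|\le M}\|\nabla\gamma_\sigma(\cdot-\bmu)\|$ is integrable, so dominated convergence gives $\nabla\Fm\to\nabla F_\infty$ uniformly on that ball.
\end{proof}

\end{document}
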